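\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\sA}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Rigidity of Backstepping-Forwarding and a Lie Rank Condition for Hyperbolic PIDE-ODE Cascades with Analytic ODE and Nonresonant Interconnection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

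\begin{abstract}
A linear ordinary differential equation (ODE) driven through a spatial integral by a linear first-order hyperbolic partial integro-differential equation (PIDE) with input delay can always be reduced to a boundary-coupled Dirichlet cascade. This paper determines when such a reduction exists for a real-analytic nonlinear ODE near an equilibrium. One explicit forwarding transformation is universal: if any continuous equivalence, feedback included, produces a Dirichlet cascade with the same transport time, then so does this transformation. We then identify a nonresonance condition, which holds for every nonzero scalar interconnection profile and for generic vector profiles. Under nonresonance, an ODE with controllable linearization can be reduced if and only if it is linear in suitable coordinates. This conclusion fails for every resonant profile. The Lie brackets that obstruct the reduction also supply control directions. Under nonresonance, a Lie rank condition is necessary and sufficient for local accessibility, and a right-invariant system on a compact connected semisimple matrix group is exactly controllable from the single delayed boundary input if and only if its coefficients generate the Lie algebra.
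\end{abstract}

\begin{IEEEkeywords}
Backstepping-forwarding, distributed interconnection, distributed input delay, nonlinear systems, hyperbolic PIDE-ODE system, accessibility
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} actuators are transport processes. A signal or a substance enters a line at one end and acts on a lumped plant while it travels. The resulting model is a cascade of a hyperbolic partial differential equation and an ordinary differential equation (ODE). If the ODE sees only the outlet value, the model is a Dirichlet cascade. Backstepping and predictor feedback then compensate the actuator exactly, for linear ODEs~\cite{KS} and for forward complete nonlinear ODEs~\cite{Krstic}.

If the ODE sees a spatial integral of the actuator state, the strict-feedback structure is lost. For linear ODEs it is restored by a forwarding transformation, which goes back to the reduction of distributed input delays in~\cite{KP,Artstein}. This approach has been developed for diffusion actuators~\cite{BKdiff} and for doubly distributed cascades~\cite{Xu}. Cao, Xu, and Liu~\cite{CXL} recently treated a possibly unstable hyperbolic partial integro-differential equation (PIDE) with an arbitrarily large input delay. They showed that the distributed interconnection can always be replaced by a boundary coupling $Bu(0,t)$, and they stabilized the cascade when the resulting pair $(A,B)$ is stabilizable. Since nonlinear Dirichlet cascades are well understood, a nonlinear version of this one step would carry the whole design over to nonlinear plants.

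Nonlinear systems with distributed input delays have been stabilized under Lyapunov-type hypotheses in~\cite{MNB}. The results closest to ours are the predictor transformations of Ponomarev~\cite{Ponomarev} and of Bekiaris-Liberis and Krstic~\cite{BK}. They lead to an equation whose input vector field still depends on the input history, and a stabilizer for that equation has to be assumed or found case by case. These works do not decide whether another transformation could remove the dependence.

Related questions have been settled in other settings. Finitely many input derivatives can be removed from a state equation under commutativity conditions~\cite{FW,DR}. Accessibility is characterized by Lie brackets for delay-free systems~\cite{SJ,JS} and by an extended bracket for commensurate pointwise delays~\cite{CM}. To the best of our knowledge, neither question has been answered for a distributed interconnection, where a continuum of delayed copies of one input acts through vector fields that need not commute.

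This paper addresses both questions for the cascade of~\cite{CXL} with a real-analytic ODE. There are three contributions.

First, we construct a nonlinear forwarding transformation near an equilibrium and prove that it is universal. The cascade is equivalent to some Dirichlet cascade with the same transport time if and only if this transformation produces one. The competing equivalence may mix the ODE and PIDE states, use feedback, and be merely continuous.

Second, we prove a rigidity theorem and determine exactly the interconnections for which it holds. We call them nonresonant. They include every nonzero scalar profile and generic vector profiles. For such an interconnection, an ODE with controllable linearization can be reduced only if it is linear in suitable coordinates. Thus the history dependence found in~\cite{Ponomarev,BK} is in general unavoidable. For every resonant profile we construct a reducible ODE that is not linear in any coordinates.

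Third, we show that the obstruction to reduction is a source of controllability. For a nonresonant interconnection, the directions accessible from the equilibrium are those of the pair $(A,B)$ together with \emph{all} brackets of weight at least two that independent inputs would generate. This gives a necessary and sufficient rank test, and a global exact controllability criterion on compact semisimple groups in which $B$ does not appear.

Section~\ref{sec:problem} describes the plant and defines reducibility and nonresonance. Section~\ref{sec:main} contains the results on reduction, rigidity, and controllability. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. Three technical proofs are placed in the appendix.

\begin{notation}
$\nabla$ denotes the Jacobian in the ODE state. For vector fields $c,c'$ and a diffeomorphism $\psi$,
\[
\ad_cc'=[c,c']=(\nabla c')c-(\nabla c)c',\quad \psi^*c=(\nabla\psi)^{-1}c\circ\psi .
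\]
For a space $\cL$ of vector fields, $\cL(X)$ is the space of their values at $X$. We write $\hat y(s)=\int_\R y(t)e^{-st}dt$.
\end{notation}

\section{Problem Formulation}\label{sec:problem}
Consider the cascade
\begin{subequations}\label{plant}
\begin{align}
&\dot X(t)=F(X(t),w(t)),\quad w(t)=\int_0^1\cB(x)u(x,t)\,dx,\label{ode}\\
&u_t=\lambda u_x+m(x)u(0,t)+\int_0^xf(x,y)u(y,t)\,dy,\label{pide}\\
&u(1,t)=U(t-D),\label{bc}
\end{align}
\end{subequations}
where $X\in\R^n$, $w\in\R^p$, and $u$ and $U$ are scalar. As in~\cite{CXL}, $\lambda>0$, and $m$ and $f$ are $C^1$. The delay $D\ge0$ is arbitrary, and the profile $\cB$ belongs to $L^2((0,1);\R^p)$. Throughout, $F$ is real analytic on a ball around the origin and $F(0,0)=0$. We write $a=F(\cdot,0)$ and $A=\nabla a(0)$. The plant of~\cite{CXL} is the case $F(X,w)=AX+w$.

We first represent the PIDE and the delay by one transport equation. By~\cite{KS}, there is a continuous kernel $H$ such that the solutions of \eqref{pide} are exactly
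\begin{equation}\label{volterra}
u(x,t)=\tilde u(x,t)+\int_0^xH(x,y)\tilde u(y,t)\,dy,\quad \tilde u_t=\lambda\tilde u_x.
\end{equation}
Let $h=D+1/\lambda$, $V(t)=u(0,t+h)$, and $\alpha(x,t)=V(t-h+x)$ for $x\in[0,h]$. Then $\tilde u(x,t)=\alpha(x/\lambda,t)$, and \eqref{bc} becomes
\begin{equation}\label{UV}
U(t)=V(t)+\int_0^1H(1,y)\,\alpha(D+y/\lambda,t)\,dy .
\end{equation}
Equations \eqref{volterra} and \eqref{UV} are Volterra equations of the second kind. Hence a bounded linear isomorphism relates $\alpha(\cdot,t)$ to the pair formed by $u(\cdot,t)$ and the input history, and \eqref{UV} is an invertible feedback with new input $V\in L^2_{\rm loc}$. The plant becomes
\begin{subequations}\label{line}
\begin{align}
&\dot X=F(X,w),\qquad w=\beta*V,\\
&\alpha_t=\alpha_x,\qquad \alpha(h,t)=V(t),
\end{align}
\end{subequations}
on $\mathcal H=\R^n\times L^2(0,h)$, with $\alpha(0,t)=u(0,t)$. The kernel $\beta$ vanishes outside $[D,h]$ and is given by
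\[
\beta(h-y/\lambda)=\lambda\cB(y)+\lambda\int_y^1\cB(x)H(x,y)\,dx,\quad y\in[0,1].
\]
The map $\cB\mapsto\beta$ is an isomorphism onto $L^2((D,h);\R^p)$.

A \emph{Dirichlet cascade} is a system
\begin{equation}\label{dirichlet}
\dot{\bar Z}=G(\bar Z,\bar\alpha(0,t)),\quad \bar\alpha_t=\bar\alpha_x,\quad \bar\alpha(h,t)=\bar V(t),
\end{equation}
with $\bar\alpha(\cdot,t)\in L^2(0,h)$ and $\bar Z$ of any finite dimension. Here $G$ is continuous, $G(0,0)=0$, and $G(\cdot,y)$ is Lipschitz on a fixed neighborhood of $0$ with constant $O(1+y^2)$.

\begin{definition}\label{def:red}
The plant is \emph{reducible} if there are a Dirichlet cascade and a homeomorphism $\Psi$ between neighborhoods of the two origins, with $\Psi(0)=0$, such that a curve in the domain of $\Psi$ is a trajectory of \eqref{line} for some input if and only if its image is a trajectory of \eqref{dirichlet} for some input.
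\end{definition}

No relation between the two inputs is prescribed. The definition therefore covers nonlinear forwarding and backstepping transformations combined with invertible feedback.

\begin{definition}\label{def:res}
The interconnection is \emph{nonresonant} if, for every $\mu\in\C$, the $p^2+1$ functions
\[
1,\qquad \hat\beta_i(s)\hat\beta_j(\mu-s),\quad 1\le i,j\le p,
\]
are linearly independent over the polynomials in $s$. Otherwise it is \emph{resonant}.
\end{definition}

The function $e^{sh}\hat\beta(s)$ is the transfer function from $u(0,t)$ to $w(t)$. Thus nonresonance depends on neither $D$ nor $F$.

\begin{proposition}\label{prop:generic}
Fix $\lambda$, $m$, and $f$. If $p=1$, every nonzero profile is nonresonant. For every $p$, the nonresonant profiles form a dense $G_\delta$ subset of $L^2((0,1);\R^p)$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:generic}.
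\end{proof}

\begin{remark}
A pointwise delay would correspond to $\hat\beta(s)=e^{-sh}$, for which $\hat\beta(s)\hat\beta(\mu-s)$ is constant. It is therefore a resonant limiting case, in agreement with the existence of nonlinear predictors~\cite{Krstic}. For $p\ge2$, resonance also occurs for some simple profiles, as Example~\ref{ex:res} shows.
\end{remark}

Finally, expand $F(\cdot,w)=a+\sum_{j\ge1}F_j(w)$, where the vector field $F_j(w)$ is homogeneous of degree $j$ in $w$. Give the fields $\ad_a^iF_j(w)$, $i\ge0$, $w\in\R^p$, the \emph{weight} $j$, and let weights add under brackets. Let $\cL_k$ be the span of those of these fields and of their iterated brackets that have weight $k$, and set
\begin{equation}
\cL'=\cL_2+\cL_3+\cdots .
\end{equation}
If $F=a+\sum_ib_iw_i$, then $\cL'$ is the derived algebra of the Lie algebra generated by the fields $\ad_a^jb_i$.

\section{Main Results}\label{sec:main}
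We begin with a transformation that exists for every plant, and characterize reducibility through it. We then show that, under nonresonance, $\cL'$ is both the obstruction to reduction and the space of additional control directions.

\subsection{Nonlinear Distributed-to-Boundary Reduction}
Let $P_{t,r}[w]$ be the flow of $\dot X=F(X,w)$ from time $r$ to time $t$, let $P_t[w]=P_{t,0}[w]$, and let $\phi_t$ be the flow of $a$. We use the variation formula
\begin{equation}\label{variation}
\delta P_{t,r}=\nabla P_{t,r}\int_r^tP_{\theta,r}^*\big(F_w(\cdot,w(\theta))\,\delta w(\theta)\big)\,d\theta .
\end{equation}
For $\alpha\in L^2(0,h)$, define two continuous signals on $[0,h]$:
\begin{align*}
w_\alpha^+(\theta)&=\int_0^\theta\beta(\theta-x)\alpha(x)\,dx,\\
w_\alpha^-(\theta)&=\int_\theta^h\beta(\theta+h-x)\alpha(x)\,dx .
\end{align*}
The first is produced while an empty line is filled with $\alpha$. The second is produced while a line containing $\alpha$ is emptied with $V=0$. The forwarding transformation is
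\begin{equation}\label{Phi}
Z=\Phi(X,\alpha)=\phi_h\big(P_h[w_\alpha^+]^{-1}(X)\big).
\end{equation}
Thus $\Phi(X,0)=X$, and $(X,\alpha)\mapsto(Z,\alpha)$ is a homeomorphism near the origin. Define
\begin{equation}\label{Bfield}
B(\cdot,\alpha)=\!\int_0^h\!\!\big(P_\theta[w_\alpha^+]\circ\phi_{-h}\big)^*\big(F_w(\cdot,w_\alpha^+(\theta))\beta(\theta)\big)d\theta ,
\end{equation}
and abbreviate
\begin{equation}\label{B0}
B=B(\cdot,0)=\int_0^h\phi_{\theta-h}^*F_1(\beta(\theta))\,d\theta .
\end{equation}

\begin{lemma}\label{lem:normal}
Near the origin, the trajectories of \eqref{line} satisfy
\begin{equation}\label{normal}
\dot Z=a(Z)+B(Z,\alpha(\cdot,t))\,u(0,t).
\end{equation}
Moreover, $B(Z,\alpha)-B(Z)\in\cL'(Z)$.
\end{lemma}
\begin{proof}
Consider a trajectory on $[t_0,t_1]$ with $t_1-t_0\le h$, and let $r_0=t_0-h$. Suppose first that $V$ is continuous on $[r_0,t_1]$. The signal $w^t=\beta*(V1_{(t-h,\infty)})$ vanishes before $t-h$, is the translate of $w^+_{\alpha(\cdot,t)}$ on $[t-h,t]$, and equals $w$ after $t$. Hence
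\[
X(t_1)=P_{t_1,r_0}[w^t]\big(\phi_{r_0-t}(Z(t))\big),\quad t\in[t_0,t_1].
\]
The map $t\mapsto w^t$ is continuous in the supremum norm. It is continuously differentiable in $L^1$, with derivative $-V(t-h)\beta(\cdot-t+h)$. Differentiating in $t$ and using \eqref{variation} gives \eqref{normal}. The integrated form of \eqref{normal} extends to $V\in L^2$ by continuity.

For the second claim, write $P_\theta[w_\alpha^+]\circ\phi_{-h}=\phi_{\theta-h}\circ Q_\theta$. Then $Q_\theta$ is the flow of $\Xi_\theta=\phi_{\theta-h}^*(F(\cdot,w_\alpha^+(\theta))-a)$, so that
\[
Q_\theta^*c=c+\int_0^\theta Q_t^*[\Xi_t,c]\,dt .
\]
Replace $\alpha$ by $\eps\alpha$ and iterate this identity in \eqref{Bfield}. The coefficient of $\eps^k$ in $B(Z,\eps\alpha)$ is a finite sum of integrals of iterated brackets of fields $\phi_{t_i}^*F_{j_i}$, of total weight $k+1$. At a fixed $Z$, each such bracket is analytic in the times $t_i\in[-h,0]$, and its Taylor coefficients at zero lie in $\cL_{k+1}(Z)$. Its value therefore lies in $\cL_{k+1}(Z)$. Since $B(Z,\eps\alpha)$ is analytic in $\eps\in[0,1]$, the claim follows.
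\end{proof}

\begin{remark}
Transformation \eqref{Phi} is the time-reversed counterpart of the predictors in~\cite{Ponomarev,BK}. For a linear ODE it is the transformation $Z=X+\int_0^1gu\,dx$ of~\cite{CXL}. Indeed, that variable equals $X$ when the line is empty and obeys $\dot Z=AZ$ while the line is being filled, and these two properties force \eqref{Phi}. In particular, $B(0)$ is the vector $B$ of~\cite{CXL} for the linearized plant.
\end{remark}

\begin{theorem}\label{thm:universal}
The following statements are equivalent.
\begin{itemize}
\item[(a)] The plant is reducible.
\item[(b)] For all small $\alpha,\gamma\in L^2(0,h)$, near $X=0$,
\begin{equation}\label{factor}
P_h[w_\gamma^-+w_\alpha^+]=P_h[w_\alpha^+]\circ\phi_{-h}\circ P_h[w_\gamma^-].
\end{equation}
\item[(c)] $B(Z,\alpha)=B(Z)$ near the origin, so that \eqref{Phi} gives
\begin{equation}\label{reduced}
\dot Z=a(Z)+B(Z)\,u(0,t).
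\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and let $\bar Z(q)$ be the ODE component of $\Psi(q)$. Take small $X,\alpha,\gamma$, and let $X'=\phi_{-h}(P_h[w_\gamma^-](X))$. Consider the states
\begin{align*}
q_0&=(P_h[w_\gamma^-](X),0),\\
q_1&=(P_h[w_\gamma^-+w_\alpha^+](X),\alpha),\\
q_2&=(P_h[w_\alpha^+](X'),\alpha).
\end{align*}
In time $h$, the inputs $V=0$ and $V=\alpha$ steer $(X,\gamma)$ to $q_0$ and $q_1$. They steer $(X',0)$ to $q_0$ and $q_2$. In \eqref{dirichlet}, the value of $\bar Z$ at time $h$ does not depend on the input. Hence $\bar Z(q_1)=\bar Z(q_0)=\bar Z(q_2)$.

Two small states of \eqref{dirichlet} with the same ODE component can be reached in time $h$ from one common state along small trajectories. To see this, follow $G(\cdot,0)$ backward for time $h$ and start with an empty line. Applying $\Psi^{-1}$, we find that $q_1$ and $q_2$ are reached in time $h$ from a common state of \eqref{line}. In both cases the input on $[0,h]$ must equal the final content $\alpha$ of the line. Thus $q_1=q_2$, which is (b).

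Assume (b), and differentiate \eqref{factor} in $\gamma$ at $0$. By \eqref{variation}, for every $\gamma\in L^2(0,h)$, the field
\[
\int_0^hP_\theta[w_\alpha^+]^*\big(F_w(\cdot,w_\alpha^+(\theta))\,w_\gamma^-(\theta)\big)\,d\theta
\]
does not depend on $\alpha$. For $\gamma=\delta^{-1}1_{[h-\delta,h]}$ we have $w_\gamma^-\to\beta$ in $L^1$ as $\delta\to0$. Comparison with \eqref{Bfield} gives (c).

Finally, (c) implies (a) with $\Psi(X,\alpha)=(\Phi(X,\alpha),\alpha)$, by Lemma~\ref{lem:normal} and uniqueness of solutions.
\end{proof}

The first part of the proof is in the spirit of the set-theoretic approach to discrete-time feedback linearization in~\cite{Jakubczyk}. When the plant is reducible, the predictor design of~\cite{Krstic} becomes available for any $D$.

\begin{corollary}\label{cor:design}
Let the plant be reducible. Suppose that $F$ is analytic on $\R^n\times\R^p$, and that the ODE is forward and backward complete for continuous $w$. Let $\kappa$ be locally Lipschitz, with $\kappa(0)=0$, and let the origin of $\dot Y=a(Y)+B(Y)\kappa(Y)$ be globally asymptotically stable. Then \eqref{UV} with
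\begin{equation}\label{controller}
V(t)=\kappa(Y(t)),\qquad Y(t)=P_h[w^-_{\alpha(\cdot,t)}](X(t)),
\end{equation}
makes the origin of \eqref{plant} stable and globally attractive in $\mathcal H$.
\end{corollary}
\begin{proof}
By analyticity along rays, (b) and (c) hold globally. By \eqref{Phi} and \eqref{factor}, $Y(t)=Z(t+h)$ for every input, so that $\dot Y=a(Y)+B(Y)V(t)$. In closed loop, $Y$ therefore solves the stable equation, and this determines $V$. For $t\ge h$, the state is a continuous function of $Z(t)=Y(t-h)$ and of $V|_{[t-h,t]}$, so it tends to zero. Stability follows in the same way, using continuous dependence on $[0,h]$.
\end{proof}

\subsection{Rigidity of the Reduction}
We now study the motions that begin and end with an empty line. For $V\in C_c^\infty(\R)$ and $(X,\eps)$ near zero, set
\[
\cS_V(X,\eps)=\phi_{-T}\circ P_{T,-T}[\eps\beta*V]\circ\phi_{-T}(X).
\]
This map does not depend on $T$ once $T$ is large.

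Fix $N\ge2$, and consider the polynomials in $(X,\eps)$ modulo terms of degree greater than $N$. The field $a$ and the fields $\eps^kc(X)$, $k\ge1$, act on this finite-dimensional space as derivations, and brackets become commutators. Let $\cN_k$ be the image of $\eps^k\cL_k$, and put
\[
\cN=\bigoplus_{k\ge1}\cN_k,\quad \cN'=\bigoplus_{k\ge2}\cN_k,\quad \cN''=[\cN',\cN'].
\]
Then $\cN$ is a Lie algebra of nilpotent operators, with ideals $\cN'$ and $\cN''$. The derivation $\sA=\ad_a$ preserves each $\cN_k$, and $e^{t\sA}$ represents $\phi_t^*$. In particular, $\eps B\in\cN_1$ by \eqref{B0}. We keep the symbol $F_j(w)$ for the image of $\eps^jF_j(w)$.

Let $S(V)$ be the operator of composition with $\cS_V$. Differentiation along the flow shows that $S(V)=M(+\infty)$, where
\begin{equation}\label{Meq}
\dot M=M\sum_{j\ge1}e^{t\sA}F_j(w(t)),\qquad M(-\infty)=I,
\end{equation}
and $w=\beta*V$. Hence $\log S(V)\in\cN$.

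A \emph{mode of weight} $k\ge2$ is a nonzero linear map $\ell:\cN\to\C$ that vanishes on $\cN''$ and on every $\cN_j$ with $j\ne k$, and that satisfies $\ell\sA=-\mu\ell$ for some $\mu\in\C$.

Fix a real monic polynomial $d$, of degree $\nu\ge1$, such that $d(-\sA)=0$ on $\cN_1$. Write $d(\partial_t)y=w$ as the controllable system $\dot\eta=A_0\eta+B_0w$, where $\eta=(y,\dots,y^{(\nu-1)})$. On $\cN_1$, the function $d_1(s)=d(s)(s+\sA)^{-1}$ is a polynomial of degree at most $\nu-1$. Thus $\xi=d_1(\partial_t)F_1(y)$ has the form $\xi=C\eta$ and solves $\dot\xi=-\sA\xi+F_1(w)$. This means that
\begin{equation}\label{intertwine}
CA_0=-\sA C,\qquad CB_0=F_1 .
\end{equation}
In particular, $C$ maps onto $\cN_1$.

\begin{lemma}\label{lem:formula}
Let $\ell$ be a mode of weight $k$. If $w=d(\partial_t)y$ with $y\in C_c^\infty(\R;\R^p)$, then the solution of \eqref{Meq} satisfies
\begin{align}
\ell(\log M(+\infty))&=\int_\R e^{-\mu t}\Lambda(C\eta,w)\,dt,\label{formula}\\
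\Lambda(\xi,w)&=\sum_{j=1}^kc_j\,\ell\big(\ad_\xi^{k-j}F_j(w)\big),\notag
\end{align}
where $c_1=(k-1)/k!$ and $c_j=1/(k-j)!$ for $j\ge2$.
\end{lemma}
\begin{proof}
The function $z=e^{t\sA}C\eta$ has compact support and satisfies $\dot z=e^{t\sA}F_1(w)$. Substitute $M=Ee^z$, which is a transformation of Goh type~\cite{Goh}. Then
\[
E^{-1}\dot E=e^{\ad_z}\sum_{j\ge1}e^{t\sA}F_j(w)-\sum_{i\ge0}\frac{\ad_z^i\dot z}{(i+1)!}.
\]
The terms of weight one cancel, so $E\in\exp\cN'$. Since $\cN'/\cN''$ is abelian,
\[
\log M(+\infty)=\log E(+\infty)\equiv\int_\R E^{-1}\dot E\,dt \pmod{\cN''}.
\]
Apply $\ell$, and use that $e^{t\sA}$ is an automorphism with $\ell e^{t\sA}=e^{-\mu t}\ell$.
\end{proof}

Formula \eqref{formula} is a local functional of $y$. The next lemma states that it is never a local functional of the boundary signal. Both rigidity and controllability rest on this fact.

\begin{lemma}\label{lem:key}
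Let the interconnection be nonresonant, let $\ell$ be a mode, and let $v_0\in C_c^\infty(\R)$ be nonzero. There is no polynomial $Q$, zero included, such that
\begin{equation}\label{local}
\ell\big(\log S(d(\partial_t)v)\big)=\int_\R e^{-\mu t}Q(v,\dot v,\ddot v,\dots)\,dt
\end{equation}
for all linear combinations $v$ of translates of $v_0$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:key}.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let the interconnection be nonresonant. Then the plant is reducible if and only if $\cL'=\{0\}$, that is, $F=a+\sum_ib_iw_i$ and all the fields $\ad_a^jb_i$ commute. If the pair $(A,F_w(0,0))$ is controllable, this holds if and only if a local analytic change of the coordinates $X$ makes $F$ linear.
\end{theorem}
\begin{proof}
If $\cL'=\{0\}$, the plant is reducible by Lemma~\ref{lem:normal} and Theorem~\ref{thm:universal}.

Conversely, let the plant be reducible, and suppose that $\cL'\ne\{0\}$. By analyticity, $\cN'\ne\{0\}$ for some $N$. Let $k\ge2$ be the least index with $\cN_k\ne\{0\}$. Then $\cN''$ has no component of weight $k$, so any left eigenvector of $\sA$ on $\cN_k$ defines a mode $\ell$.

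By Theorem~\ref{thm:universal}, $Z$ satisfies \eqref{reduced}, and $Z=X$ when the line is empty. Hence $S(V)$ is also the final value of \eqref{Meq} with the sum replaced by $e^{t\sA}\eps B\,V(t-h)$. The proof of Lemma~\ref{lem:formula} applies to this equation, since $\eps B\in\cN_1$. For $V=d(\partial_t)v$, the role of $y$ is played by $v(\cdot-h)$. After a shift of time we obtain \eqref{local}, which contradicts Lemma~\ref{lem:key}.

The last assertion is the classical criterion for linearization by coordinates~\cite{Krener}, whose proof we recall. By controllability, $n$ of the commuting fields $\ad_a^jb_i$ are independent at $0$. Choose them as coordinate fields. Every field $\ad_a^jb_i$ commutes with them and is therefore constant. In particular, the $b_i$ and the columns of $\nabla a$ are constant, so $F$ is linear. Conversely, a linear $F$ has $\cL'=\{0\}$.
\end{proof}

Nonresonance is exactly the hypothesis needed.

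\begin{theorem}\label{thm:sharp}
For every resonant interconnection, there is a complete quadratic ODE, with $(A,F_w(0,0))$ controllable, for which the plant is reducible although no local change of the coordinates $X$ makes $F$ linear.
\end{theorem}
\begin{proof}
There are $\mu\in\C$ and a polynomial matrix $R\ne0$ such that
\[
\pi(s)=\hat\beta(\mu-s)^\top R(s)\hat\beta(s)
\]
is a polynomial. The matrix $R^\star(s)=R(\mu-s)^\top$ has the same property. Replace $R$ by $R+R^\star$, or by $(2s-\mu)R$ if this sum vanishes. Then $R=R^\star$. If $\mu$ is real, we may also take $R$ real.

Choose a real monic polynomial $d$ with $\deg d\ge\max\{1,\deg R\}$ and $d(\mu)\ne0$, and consider
\begin{equation}\label{quadratic}
d(\partial_t)y=w,\qquad \dot\zeta=\mu\zeta+w_1+y^\top R(\partial_t)y .
\end{equation}
The state is $(\eta,\zeta)$, with $\eta$ as above. We take $\zeta\in\R$ if $\mu$ is real, and $\zeta\in\C\simeq\R^2$ otherwise. This ODE is quadratic and complete, and its linearization is controllable.

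Given any signals $w^\pm$ on $[0,h]$, let $y^\pm$ solve $d(\partial_t)y^\pm=w^\pm$, with zero state at $t=0$ for $y^+$ and at $t=h$ for $y^-$. The response to $w^-$ from a given initial state is $y^0+y^-$, where $d(\partial_t)y^0=0$. The left side of \eqref{factor} follows $y^0+y^-+y^+$. The right side follows $y^0+y^-$, then $y^0$ backward, and then $y^0+y^+$. The final values of $\eta$ agree. Integrating by parts and using $R=R^\star$, we find that the final values of $\zeta$ differ by
\begin{equation}\label{defect}
2e^{\mu h}\int_0^he^{-\mu t}\,(y^-)^\top R(\partial_t)y^+\,dt .
\end{equation}
If $F$ were linear in some coordinates, \eqref{defect} would vanish for all $w^\pm$. Taking $y^\pm\in C_c^\infty(0,h)$ would give $R=0$, a contradiction.

It remains to show that \eqref{defect} vanishes for $w^+=w^+_\alpha$ and $w^-=w_\gamma^-$. Let $g^\pm$ solve $d(\partial_t)g^\pm=\beta$ on $\R$, with $g^+=0$ for $t\le0$ and $g^-=0$ for $t\ge h$. Then $y^+=g^+*\alpha$ and $y^-=g^-*\gamma(\cdot+h)$ on $[0,h]$. Thus \eqref{defect} is a superposition of the values at $r\le0$ of
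\[
\Gamma(r)=\int_\R e^{-\mu t}g^-(t)^\top\big(R(\partial_t)g^+\big)(t+r)\,dt .
\]
This continuous function vanishes for $r\le-h$ and grows at most exponentially. For large $\operatorname{Re}s$,
\[
\hat\Gamma(s)=\frac{\pi(s)}{d(\mu-s)\,d(s)}.
\]
The right side is rational and tends to zero along vertical lines, so it is strictly proper. By uniqueness of the Laplace transform, $\Gamma(r)=0$ for $r\le0$. Hence \eqref{factor} holds, and the plant is reducible by Theorem~\ref{thm:universal}.
\end{proof}

The obstruction is not special to transport. It also applies to diffusion actuators, for which the linear reduction was studied in~\cite{BKdiff}.

\begin{corollary}\label{cor:heat}
Replace \eqref{pide} by $u_t=u_{xx}+cu$, $u_x(0,t)=0$, with $c\in\R$. Let $p=1$ and $\cB\ne0$. Suppose that a map $Z=\tilde\Phi(X,u)$ with $\tilde\Phi(X,0)=X$ gives $\dot Z=a(Z)+\tilde B(Z)u(0,t)$ along small trajectories, where $\tilde B$ is analytic. Then $\cL'=\{0\}$.
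\end{corollary}
\begin{proof}
Let $V$ be compactly supported and of Gevrey order $3/2$. The series $u=\sum_jx^{2j}(\partial_t-c)^jV/(2j)!$ is a smooth trajectory with $u(0,t)=V(t)$~\cite{LMR}. It yields $w\in C_c^\infty$ with $\hat w=\rho\hat V$, where
\[
\rho(s)=\int_0^1\cB(x)\cosh(x\sqrt{s-c})\,dx .
\]
This entire function is nonzero, has order at most $1/2$, and tends to zero as $s\to-\infty$. It therefore has infinitely many zeros and satisfies Definition~\ref{def:res} in place of $\hat\beta$. The proof of Lemma~\ref{lem:key} uses only this property and the relation $\hat y=\rho\hat v$ with $y\in C_c^\infty$. It remains valid when $v_0$ is a Gevrey function.

The terms of weight one in the two expressions for $S(V)$ give $\int e^{t\sA}\eps\tilde B\,V(t)\,dt\in\cN_1$ for all such $V$. Hence $\eps\tilde B\in\cN_1$, and the proof of Theorem~\ref{thm:rigid} applies.
\end{proof}

\subsection{Controllability Analysis}
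We return to the hyperbolic plant. It is \emph{locally accessible} if, for every neighborhood of the origin in $\mathcal H$, the states reachable from the origin without leaving that neighborhood form a set with nonempty interior in $\mathcal H$. We write $\partial_W$ for the derivative with respect to $V$ in the direction $W$.

\begin{lemma}\label{lem:onto}
Let the interconnection be nonresonant. For every $N$, there is $V\in C_c^\infty(\R)$ with the following property. For each $Y\in\spn_{i\ge0}\{\sA^i\eps B\}+\cN'$, some $W\in C_c^\infty(\R)$ satisfies $\partial_WS(V)=S(V)Y$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:onto}.
\end{proof}

\begin{theorem}\label{thm:rank}
Let the interconnection be nonresonant. Then the plant is locally accessible if and only if
\begin{equation}\label{rank}
\spn\{B(0),AB(0),\dots,A^{n-1}B(0)\}+\cL'(0)=\R^n .
\end{equation}
Condition \eqref{rank} is necessary for resonant interconnections as well.
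\end{theorem}
\begin{proof}
Assume \eqref{rank}. Choose fields $Y_1,\dots,Y_n$ whose values at $0$ form a basis, where each $Y_j$ either is some $\ad_a^iB$, with weight $k_j=1$, or belongs to some $\cL_{k_j}$ with $k_j\ge2$. Take $N>\max_jk_j$. Lemma~\ref{lem:onto}, applied to the coordinate functions, gives $V,W_1,\dots,W_n$ such that
\begin{equation}\label{directions}
\partial_{W_j}\cS_V(X,\eps)=\eps^{k_j}Y_j(\cS_V(X,\eps))
\end{equation}
modulo terms of degree greater than $N$. At $X=0$, the left side is therefore $\eps^{k_j}(Y_j(0)+O(\eps))$. These vectors are independent for small $\eps>0$. By the inverse function theorem, the states $(X,0)$ with $X$ in some open set are reachable along trajectories of size $O(\eps)$. Filling the line then applies the local homeomorphism $(X,\alpha)\mapsto(P_h[w_\alpha^+](X),\alpha)$. This produces an open set of reachable states in $\mathcal H$.

Conversely, consider the Lie algebra generated by $a$, $B$, and $\cL'$ on a small ball. Every finite jet of $B$ at $0$ is the jet of an element of $\cL_1$, and $a(0)=0$. Hence the value of this algebra at $0$ is the left side of \eqref{rank}. By Nagano's theorem~\cite{Nagano}, a Lie algebra of analytic vector fields partitions the ball into connected immersed manifolds whose tangent spaces are its values. By Lemma~\ref{lem:normal}, the time-dependent field in \eqref{normal} is tangent to each of them. Uniqueness of solutions then keeps $Z(t)$ on the manifold through $0$. If \eqref{rank} fails, this manifold has dimension less than $n$, and the reachable set has empty interior.
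\end{proof}

For a linear ODE, \eqref{rank} is the Kalman condition for the pair $(A,B)$ of~\cite{CXL}. For a nonlinear ODE, a nonresonant profile matters only through the vector $B(0)$. On a compact semisimple group even this dependence disappears, and the criterion of~\cite{JS} for $p$ independent inputs holds with one boundary input.

\begin{theorem}\label{thm:group}
Let $\mathbb G$ be a compact connected semisimple matrix group with Lie algebra $\mathfrak g$. Let the ODE be
\[
\dot X=\Big(b_0+\sum_{i=1}^pw_ib_i\Big)X,\qquad b_0,\dots,b_p\in\mathfrak g,
\]
and let the interconnection be nonresonant. There is a time in which every state in $\mathbb G\times L^2(0,h)$ can be steered to every other if and only if $b_0,\dots,b_p$ generate $\mathfrak g$.
\end{theorem}
\begin{proof}
If the coefficients do not generate $\mathfrak g$, then $X(t)X(0)^{-1}$ remains in a proper subgroup.

Suppose that they do, and let $\mathfrak l$ be the Lie algebra generated by the matrices $\ad_{b_0}^jb_i$, $i\ge1$. It is an ideal of codimension at most one. Semisimplicity gives $\mathfrak l=\mathfrak g=[\mathfrak l,\mathfrak l]$. Regard the ODE as an equation on the space of matrices, with equilibrium $X=0$. Then $\cL'$ consists of all the fields $X\mapsto cX$, $c\in\mathfrak g$, and $\cS_V(X,\eps)=\Sigma_V(\eps)X$ with $\Sigma_V(\eps)\in\mathbb G$.

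Choose a basis $\{Y_j\}$ of $\mathfrak g$ whose fields have definite weights $k_j\ge2$, and take $N>\max_jk_j$. The terms of \eqref{directions} that are linear in $X$ give $\partial_{W_j}\Sigma_V(\eps)=\eps^{k_j}(Y_j+O(\eps))$. Hence, for some $T$, the transition matrices of the motions of duration $T$ that begin and end with an empty line form a set $\mathcal G$ with nonempty interior in $\mathbb G$.

By compactness, $\mathcal G$ contains a set $g\mathcal U$, where $\mathcal U$ is a conjugation-invariant neighborhood of the identity. Then $\mathcal G^j\supseteq g^j\mathcal U^j=\mathbb G$ for large $j$. To join two states, empty the line in time $h$, apply a suitable element of $\mathcal G^j$, and fill the line in time $h$.
\end{proof}

\begin{remark}
Nonresonance cannot be dropped from Theorem~\ref{thm:group}. Let $\beta_2$ be a translate of $\beta_1$, and consider $\dot X_i=(b_0+w_ib)X_i$, $i=1,2$, where $b_0$ and $b$ generate $\mathfrak{so}(3)$. The coefficients generate $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$. However, the two transition matrices are conjugate for every motion that begins and ends with an empty line.
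\end{remark}

\section{Examples}\label{sec:examples}
The following examples are computed in closed form. The delay $D$ is arbitrary in all of them.

\begin{example}
Consider the pendulum $\dot X_1=X_2$, $\dot X_2=\sin X_1+w$, with input field $b=(0,1)^\top$. Then
\[
[\ad_ab,\ad_a^2b]=(0,\sin X_1)^\top\ne0 .
\]
By Proposition~\ref{prop:generic} and Theorem~\ref{thm:rigid}, the plant is not reducible for any $\lambda$, $m$, $f$, and $\cB\ne0$. This is so although the ODE is globally Lipschitz and feedback linearizable.
\end{example}

\begin{example}
Let $\dot X=X^3+w$, $m=f=0$, and $\cB(x)=1-2x$. Then $A=0$ and $B(0)=0$, so the linearized plant violates the stabilizability assumption of~\cite{CXL}. With $b=1$ we have $\ad_b^3a=6\in\cL_3$. By Theorem~\ref{thm:rank}, the plant is locally accessible.
\end{example}

\begin{example}
Let $m=f=0$, $\cB_1=1_{[0,1/6]}$, and $\cB_2=1_{[2/3,1]}$. The nonzero differences of the four endpoints are distinct. By the argument in Appendix~\ref{app:generic}, the interconnection is nonresonant. Let $b_1$ and $b_2$ generate rotations about two different axes. By Theorem~\ref{thm:group}, the attitude kinematics $\dot X=(w_1b_1+w_2b_2)X$ on $SO(3)$ are exactly controllable from one boundary input. In contrast, equation \eqref{reduced} would confine the motion to a curve.
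\end{example}

\begin{example}\label{ex:res}
Let $\lambda=1$, $m=f=0$, $\cB_1=1$, and $\cB_2=x(1-x)$. Both profiles are symmetric about $x=1/2$, so $\hat\beta_1(-s)\hat\beta_2(s)=\hat\beta_2(-s)\hat\beta_1(s)$. The interconnection is resonant, with $\mu=0$ and $R(s)=s\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. For $d(s)=s+1$, system \eqref{quadratic} reads
\begin{align*}
\dot X_i&=-X_i+w_i,\quad i=1,2,\\
\dot X_3&=w_1+X_1w_2-X_2w_1 .
\end{align*}
It is reducible. With $\rho_i=\int_0^1e^{-x}\cB_i(x)\,dx$ and $\chi=\rho_2Z_1-\rho_1Z_2$, formula \eqref{B0} gives
\[
\dot Z_i=-Z_i+\rho_iu(0,t),\qquad \dot Z_3=(1+e\chi)\,u(0,t).
\]
Since $\dot\chi=-\chi$, the feedback $\kappa(Z)=-Z_3$ is globally stabilizing for the reduced ODE. By Corollary~\ref{cor:design}, \eqref{controller} globally stabilizes the cascade.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For an analytic ODE near an equilibrium, one explicit transformation decides whether the distributed interconnection can be reduced to a boundary coupling. When the interconnection is nonresonant, as every nonzero scalar one is, reduction is possible exactly when $\cL'=\{0\}$. For an ODE with controllable linearization, this means linearity in suitable coordinates. The same algebra $\cL'$ supplies the control directions that are missing from the reduced pair $(A,B)$. The rigidity theorem concerns exact reduction and does not exclude stabilization by other means. It remains open to find a rank test for resonant profiles, and to design feedback laws that exploit the directions in $\cL'$.

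\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}
Let $p=1$ and $\beta\ne0$. Then $\hat\beta$ is entire of exponential type and tends to zero at both ends of the imaginary axis. No nonzero polynomial times an exponential behaves in this way. By Hadamard's factorization theorem, $\hat\beta$ has infinitely many zeros. A relation $r(s)\hat\beta(s)\hat\beta(\mu-s)=r_0(s)$ with polynomials $r,r_0$ therefore forces $r_0=0$, and then $r=0$.

For general $p$, let $\mathcal E_j$ be the set of kernels such that $\hat\beta(\mu-s)^\top R(s)\hat\beta(s)$ is a polynomial of degree at most $j$, for some $|\mu|\le j$ and some $R$ of degree at most $j$ whose coefficient vector has unit norm. By compactness, $\mathcal E_j$ is closed in $L^2$. The union of these sets is the set of resonant kernels. It remains to find a dense set of nonresonant kernels.

Let each $\beta_i$ be a nonzero step function with jumps $c_{ik}\ne0$ at points $\theta_{ik}$. Choose all these points distinct, with distinct nonzero differences. Such kernels are dense. We have
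\[
s(\mu-s)\hat\beta_i(s)\hat\beta_j(\mu-s)=\sum_{k,l}c_{ik}c_{jl}e^{-\mu\theta_{jl}}e^{-s(\theta_{ik}-\theta_{jl})}.
\]
Each $\beta_i$ has at least two jumps. Hence every such sum contains a nonconstant exponential that occurs nowhere else. Distinct exponentials are independent over the polynomials, so $\beta$ is nonresonant.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
Suppose that \eqref{local} holds for a mode of weight $k$. By scaling $v$, we may assume that $Q$ is homogeneous of degree $k$. We show that $\ell=0$.

We use symbols of differential polynomials, as in~\cite{GD}. The polarization of a homogeneous differential polynomial of degree $k$, evaluated at $y_1e^{s_1t},\dots,y_ke^{s_kt}$ with constant vectors $y_j$, has the form
\[
\sigma(s)[y_1,\dots,y_k]\,e^{(s_1+\dots+s_k)t}.
\]
Here $\sigma(s)$ is a $k$-linear form, polynomial in $s$, and invariant under permutations of the pairs $(s_j,y_j)$. Every such form is the symbol of exactly one differential polynomial. Let $\sigma$ and $q$ be the symbols of $\Lambda(C\eta,d(\partial_t)y)$ and $Q$. Let $\Pi$ be the complex hyperplane $s_1+\dots+s_k=\mu$.

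First, we show that $\sigma$ vanishes on $\Pi$. The input $V=d(\partial_t)v$ produces $w=d(\partial_t)y$ with $\hat y=\hat\beta\hat v$. Combine \eqref{formula} with \eqref{local}, polarize, and insert $v_j=v_0(\cdot-t_j)$. Fourier inversion on the lines $s_j=\mu/k+i\omega_j$ gives
\[
\int_{\sum\omega_j=0}\!\big(\sigma(s)[\hat\beta(s_1),\dots,\hat\beta(s_k)]-q(s)\big)\prod_{j=1}^k\hat v_0(s_j)e^{-s_jt_j}=0
\]
for all real $t_j$. The integrand decreases rapidly, so it vanishes by uniqueness of the Fourier transform. Since all factors are entire and $\hat v_0\ne0$,
\begin{equation}\label{symbol}
\sigma(s)[\hat\beta(s_1),\dots,\hat\beta(s_k)]=q(s),\qquad s\in\Pi .
\end{equation}

Fix $s_3,\dots,s_k$, so that $s_2=\mu'-s_1$ for a constant $\mu'$. Then \eqref{symbol} is a relation, with coefficients polynomial in $s_1$, among $1$ and the products $\hat\beta_i(s_1)\hat\beta_j(\mu'-s_1)$. Nonresonance gives
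\[
\sigma(s)[\,\cdot\,,\,\cdot\,,\hat\beta(s_3),\dots,\hat\beta(s_k)]=0,\qquad s\in\Pi .
\]
The functions $\hat\beta_i$ are themselves independent over the polynomials, because a relation among them could be multiplied by $\hat\beta_1(-s)$. The variables $s_1,s_3,\dots,s_k$ are free coordinates on $\Pi$. Varying $s_3,\dots,s_k$ one at a time therefore removes the remaining factors and gives $\sigma=0$ on $\Pi$.

Second, we translate this into bracket identities. We have $\sigma=(s_1+\dots+s_k-\mu)\sigma_1$. Since $\sigma$ has degree at most $\nu$ in each variable, $\sigma_1$ has degree at most $\nu-1$ in each. It is therefore the symbol of a homogeneous polynomial $\Theta(\eta)$ of degree $k$, and
\[
\Lambda(C\eta,w)=\nabla\Theta(\eta)(A_0\eta+B_0w)-\mu\Theta(\eta)
\]
for all $\eta$ and $w$. We compare degrees in $w$. Since $C$ is onto, the degrees $j\ge2$ give
\begin{equation}\label{high}
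\ell\big(\ad_\xi^{k-j}F_j(w)\big)=0,\qquad \xi\in\cN_1,\quad 2\le j\le k .
\end{equation}
Degree zero gives $\Theta(e^{A_0t}\eta)=e^{\mu t}\Theta(\eta)$. Degree one gives
\begin{equation}\label{one}
\nabla\Theta(\eta)\eta'=c_1\,\ell\big(\ad_{C\eta}^{k-1}C\eta'\big)
\end{equation}
for all $\eta$ and all $\eta'$ in the range of $B_0$. By \eqref{intertwine}, both sides of \eqref{one} are multiplied by $e^{\mu t}$ when $e^{A_0t}$ is applied to $\eta$ and $\eta'$. Since $(A_0,B_0)$ is controllable, \eqref{one} holds for all $\eta'$. Taking $\eta'=\eta$ and using $k\ge2$, we obtain $k\Theta=0$. Hence
\begin{equation}\label{engel}
\ell\big(\ad_\xi^{k-1}\xi''\big)=0,\qquad \xi,\xi''\in\cN_1 .
\end{equation}

Third, we show that these identities force $\ell=0$. The operators $\ad_\xi$, $\xi\in\cN_1$, commute on $\cN'/\cN''$. The algebra $\cN$ is spanned by right-nested brackets of its generators $\sA^iF_j(w)$, and such a bracket lies in $\cN''$ if it contains two generators of weight at least two. By polarization, $\cN_k$ is therefore spanned modulo $\cN''$ by
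\[
\ad_\xi^{k-j}\sA^iF_j(w)\quad(j\ge2)\qquad\text{and}\qquad \ad_\xi^{k-2}[\xi',\xi''],
\]
with $\xi,\xi',\xi''\in\cN_1$.

The functional $\ell$ annihilates the first family. Indeed, \eqref{high} and $\ell e^{t\sA}=e^{-\mu t}\ell$ give $\ell(\ad_\xi^{k-j}e^{t\sA}F_j(w))=0$ for all $t$ and $\xi$.

For the second family, \eqref{engel} settles the case $k=2$. If $k\ge3$, differentiate \eqref{engel} with respect to $\xi$ in the direction $\xi'$:
\[
\ell\big(\ad_\xi^{k-2}[\xi',\xi'']\big)+(k-2)\,\ell\big(\ad_\xi^{k-3}[\xi',[\xi,\xi'']]\big)=0 .
\]
Interchange $\xi'$ and $\xi''$, subtract, and use the Jacobi identity. The result is $k\,\ell(\ad_\xi^{k-2}[\xi',\xi''])=0$. Thus $\ell=0$, a contradiction.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:onto}}\label{app:onto}
Let $\mathfrak h\subseteq\cN$ be the Lie algebra generated by the elements
\[
Y_{V,W}=(\partial_WS(V))\,S(V)^{-1},\qquad V,W\in C_c^\infty(\R).
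\]
Delaying $V$ and $W$ by $t$ replaces $Y_{V,W}$ by $e^{t\sA}Y_{V,W}$. Hence $\mathfrak h$ is $\sA$-invariant.

First, we show that $\mathfrak h$ contains the required directions. By \eqref{Meq} and \eqref{B0},
\[
Y_{0,W}=\int_\R e^{(t+h)\sA}\eps B\,W(t)\,dt,
\]
so $\mathfrak h$ contains every $\sA^i\eps B$. The path $\tau\mapsto S(\tau V)$ starts at $I$ and has its logarithmic derivative in $\mathfrak h$. Thus $\log S(\tau V)\in\mathfrak h$. The component of weight $k$ is homogeneous of degree $k$ in $\tau$, so every component of $\log S(V)$ lies in $\mathfrak h$.

Suppose that $\cN'\not\subseteq\mathfrak h$, and let $k\ge2$ be the least index with $\cN_k\not\subseteq\mathfrak h$. Then $\mathfrak h\cap\cN_k$ is a proper $\sA$-invariant subspace of $\cN_k$, and it contains $\cN''\cap\cN_k$. An eigenvector in its annihilator is a mode with $\ell(\log S(V))=0$ for all $V$. This contradicts Lemma~\ref{lem:key} with $Q=0$.

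Second, we realize all of $\mathfrak h$ at a single input, by the maximal rank argument of accessibility theory~\cite{SJ,JSo}. Choose $V$ at which the differential of $S$ has its largest possible rank $r$. Choose a finite-dimensional space $\mathcal V\subset C_c^\infty(\R)$ containing $V$ and directions that realize this rank. By the constant rank theorem, $S$ maps a neighborhood of $V$ in $\mathcal V$ submersively onto an $r$-dimensional manifold $\mathcal M$.

Let $V_1$ lie in this neighborhood, and put $g=S(V_1)$. Let $V_2$ and $W_2$ be supported more than $h$ to the right of all supports in $\mathcal V$. Then $S(V_1+V_2)=gS(V_2)$. The range of the differential of $S$ at $V_1+V_2$ contains both the $r$-dimensional space $(T_g\mathcal M)S(V_2)$ and the vector $g\,\partial_{W_2}S(V_2)$. Maximality of $r$ gives $gY_{V_2,W_2}\in T_g\mathcal M$.

For arbitrary $V_2$ and $W_2$, it follows that $g\,(e^{t\sA}Y_{V_2,W_2})\in T_g\mathcal M$ for large $t$. By analyticity in $t$, this also holds at $t=0$. Vector fields tangent to $\mathcal M$ are closed under brackets, so $g\mathfrak h\subseteq T_g\mathcal M$ for every $g\in\mathcal M$. Taking $g=S(V)$ proves the lemma.\hfill$\square$

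\end{document}
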